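\documentclass[]{elsart}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{latexsym}

\def\Real{\mathbb{R}}
\def\X{{\mathcal X}}
\def\T{{\mathcal T}}
\def\A{{\mathcal A}}
\def\Sg{{\mathcal S}}
\def\Cl{{\mathcal C}}
\def\Haus{{\mathcal H}^1}
\def\ul{u^{\rm l}}
\def\ur{u^{\rm r}}
\def\Re{{\rm Re}\,}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\textit{Proof:}\ }{$~\Box$}

\begin{document}
\begin{frontmatter}

\title{Non-uniqueness and uniqueness for the Markov moment closure of geometrical optics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $K$-branch entropy solutions of Brenier and Corrias solve $K$ conservation laws closed by the finite Markov moment problem. We show that they are not unique for any $K\geq3$: an open set of Riemann problems has a continuum of solutions, each with two Lax shocks. For every $K$, however, uniqueness among all entropy solutions holds through the caustics of a smooth flow with at most $K$ phases, counted with multiplicity, and for $BV$ solutions with separated branches and weak shocks. In these cases the upwind scheme converges.
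\end{abstract}
\begin{keyword} Finite Markov moment problem, Multiphase geometrical optics, Entropy solutions, Non-uniqueness.
\MSC{35L65, 35A02, 44A60, 65M12}
\end{keyword}
\end{frontmatter}

\section*{R\'esum\'e}

Les solutions entropiques \`a $K$ branches de Brenier et Corrias ne sont pas uniques d\`es que $K\geq3$. L'unicit\'e subsiste \`a travers les caustiques d'un \'ecoulement r\'egulier ayant au plus $K$ phases (avec multiplicit\'e), ainsi que pour les solutions $BV$ \`a branches s\'epar\'ees et \`a chocs faibles.

\section*{Version fran\c caise abr\'eg\'ee}

On \'etudie l'unicit\'e pour le syst\`eme (\ref{sys}), ferm\'e par le probl\`eme des moments de Markov. Les r\'eflexions d'ondes entre deux chocs sont gouvern\'ees par la diff\'erence divis\'ee (\ref{Delta}). Lorsque deux branches sont proches, celle-ci peut avoir un z\'ero instable (Lemmes \ref{zero} et \ref{example}), qui engendre une infinit\'e de solutions de m\^eme donn\'ee (Th\'eor\`eme \ref{nonuniq}). En sens inverse, les restes d'interpolation aux valeurs des branches fournissent des entropies relatives qui contr\^olent les chocs faibles et les caustiques d\'ecrits ci-dessus (Th\'eor\`emes \ref{stab} et \ref{uniq}).

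\section{Introduction}

We ask whether the moment system of multiphase geometrical optics \cite{BC,G,R} determines its own solution; see \cite{KN} for moment problems and \cite{Br,Da} for conservation laws. Let $I=[0,L]$ and $\sigma_i=(-1)^{K-i}$. With {\em branch values} $0\leq u_1\leq\cdots\leq u_K\leq L$ we associate
$$
P_u(v)=\prod_{i=1}^K(v-u_i),\qquad \chi_u=1_{\{v\in I:\,P_u(v)<0\}},\qquad m_k=k\int v^{k-1}\chi_u\,dv=\sum_{i=1}^K\sigma_iu_i^k .
$$
The functions $\chi_u$ form a compact subset $\X$ of $L^1(I)$, whose norm is written $\|\cdot\|$. We call $u$ {\em separated} if $0<u_1<\cdots<u_K<L$. Recovering $\chi_u$ from $m_1,\ldots,m_K$ is the finite Markov moment problem. It makes $m_{K+1}$ a function of the lower moments, and so closes the system
\begin{equation}\label{sys}
\partial_tm_k+\frac{k}{k+1}\,\partial_xm_{k+1}=0,\qquad k=1,\ldots,K.
\end{equation}
Gosse and Runborg \cite{GR1,GR2} reduced this inversion to a generalized eigenvalue problem, in order to solve (\ref{sys}) numerically for large $K$.

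Call a smooth function $\theta$ {\em $K$-convex} if $\theta^{(K)}\geq0$ on $I$. Given a measurable $f_0:\Real\to\X$, a ($K$-branch) {\em entropy solution} is a function $f(t,x,v)$ such that
\begin{enumerate}
\item $f(t,x,\cdot)\in\X$ for almost all $t>0$, $x\in\Real$,
\item $\partial_t\int\theta f\,dv+\partial_x\int v\theta f\,dv\leq0$ for every $K$-convex $\theta$,
\item the first $K$ moments of $f$ tend weakly to those of $f_0$ as $t\to0$.
\end{enumerate}
With $\T=\partial_t+v\partial_x$, the second condition is the kinetic equation $\T f=(-1)^{K-1}\partial_v^K\mu$, $\mu\geq0$, and it contains (\ref{sys}). Brenier and Corrias \cite{BC} introduced these solutions and proved their existence. The aim is to capture the multivalued solution of Burgers' equation, for which $\T f=0$, when it has at most $K$ branches.

For $K=1$ uniqueness is Kruzhkov's theorem, and $K=2$ is isentropic gas dynamics with $\gamma=3$ \cite{LPT}. For larger $K$ we know only of what the general theory gives. It treats Lipschitz solutions \cite{Da} and comparisons within the class of small $BV$ solutions \cite{Br,BDL}, away from the degenerate states met at caustics. For two equations, Chen, Krupa and Vasseur \cite{CKV} compared small $BV$ solutions with bounded entropy solutions that have strong traces, and Chen, Faile and Krupa \cite{CFK} added a H\"older estimate. Their tool is a contraction property of extremal shocks, which fails in general for intermediate families \cite{KV}.

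We prove the following.
\begin{enumerate}
\item For every $K\geq3$, entropy solutions are not unique. This happens for an open set of Riemann data, with solutions whose only discontinuities are two Lax shocks (Theorem \ref{nonuniq}).
\item For every $K$, small $BV$ solutions near a separated state are stable among all entropy solutions. The competing solution may be large and degenerate, and no traces are assumed (Theorem \ref{stab}).
\item A solution is unique, and is the limit of the upwind scheme, as long as it is locally either a smooth flow with at most $K$ phases counted with multiplicity, or a $BV$ function with separated branches and weak jumps (Theorem \ref{uniq}).
\end{enumerate}
In the first item the jumps are strong only in comparison with the gaps between branches. The cause of non-uniqueness is the ill-conditioning of the Markov problem at nearly equal branch values, stressed in \cite{GR1,GR2}. We do not settle the case $K=2$ for arbitrary data, nor whether non-uniqueness can develop from a smooth single-valued initial velocity.

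That repeated reflections between strong shocks may amplify waves is known from Schochet \cite{Sch}, Jenssen \cite{Je} and Lewicka \cite{Le}. Deducing non-uniqueness from an unstable self-similar solution is the strategy of Jia and \v Sver\'ak \cite{JS}. Section 2 finds such an instability in (\ref{sys}) and sums the resulting series. Section 3 follows the plan of \cite{CKV,CFK}, namely front tracking with shifted shocks. It replaces their scalar weights by a varying entropy, and their trace hypothesis by a blow-up analysis modelled on \cite{Va,DOW}; see also \cite{AMT} for $K=2$.

\section{Analysis of strong shocks}

Two classical facts are used throughout. The first one goes back to Markov, see \cite{KN,BC}.
\begin{proposition}\label{markov}
If $0\leq f\leq1$ on $I$, exactly one $\chi\in\X$ has the same first $K$ moments as $f$. Moreover $\int\theta\chi\,dv\leq\int\theta f\,dv$ for all $K$-convex $\theta$.
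\end{proposition}
\begin{proposition}[Newton's interpolation formula]\label{newton}
Let $I_g\theta$ be the polynomial of degree $<K$ interpolating $\theta$ at $g_1,\ldots,g_K\in I$, with multiplicities. Then
$$
\theta(v)-I_g\theta(v)=P_g(v)\,\theta[g,v],
$$
where the divided difference $\theta[g,v]$ is the mean of $\theta^{(K)}(t_0v+\sum t_ig_i)/K!$ over the simplex $t_i\geq0$, $t_0+\cdots+t_K=1$.
\end{proposition}
We shall also use constantly that $(f-\chi_g)P_g=|f-\chi_g|\,|P_g|$ whenever $0\leq f\leq1$.

\subsection{Reformulation of the jump conditions}

Where each $u_i$ is a locally Lipschitz solution of $\partial_tu_i+u_i\partial_xu_i=0$, one has $\T\chi_u=0$. The branches are thus coupled only at jumps. A jump of speed $s$, from $f^-$ on the left to $f^+$ on the right, is {\em admissible} if $\int(v-s)\theta(f^+-f^-)\,dv\leq0$ for all $K$-convex $\theta$. For $f^\pm=\chi_{u^\pm}$ and $[\chi]=f^+-f^-$, this includes the Rankine--Hugoniot conditions
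\begin{equation}\label{RH}
\int(v-s)\,p\,[\chi]\,dv=\sum_i\sigma_i\int_{u_i^-}^{u_i^+}(v-s)\,p\,dv=0,\qquad \deg p<K.
\end{equation}

\begin{lemma}\label{jump}
Let $u^-\neq u^+$ be separated and satisfy (\ref{RH}).

(i) If $\sum u_i^+<\sum u_i^-$, the jump is admissible.

(ii) The nearby solutions of (\ref{RH}) are given by an analytic function $u^+=R(u^-,s)$. The speed $s$ is not a branch value, and there is $\alpha\neq0$ such that first variations obey
\begin{equation}\label{linRH}
\sum_i\sigma_i\Bigl[(u_i^+-s)p(u_i^+)\dot u_i^+-(u_i^--s)p(u_i^-)\dot u_i^-\Bigr]=\alpha\,p(s)\,\dot s,\qquad \deg p<K.
\end{equation}
\end{lemma}
\begin{proof}
(i) The polynomial $Q=(v-s)(P_{u^+}-P_{u^-})$ has degree $K$ and a positive leading coefficient, and $(v-s)[\chi]\,Q\leq0$. All its roots lie in $I$. Otherwise we could divide it by a real factor of constant sign on $I$ and contradict (\ref{RH}). By (\ref{RH}) we may subtract from $\theta$ its interpolant at these roots, and Proposition \ref{newton} gives the claim.

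(ii) By (\ref{RH}), $\int p\,[\chi]\,dv=\alpha p(s)$ for $\deg p\leq K$, where $\alpha=\int[\chi]\,dv$. The choices $p=P_{u^\pm}$ give $\alpha P_{u^\pm}(s)\neq0$. Differentiating (\ref{RH}) yields (\ref{linRH}), in which the matrix acting on $\dot u^+$ is a Vandermonde matrix times an invertible diagonal one.
\end{proof}

Let $K\geq3$. A {\em fan} consists of separated states $\ul,u,\ur$ and speeds $s_1<s_2$ such that $(\ul,u,s_1)$ and $(u,\ur,s_2)$ satisfy (\ref{RH}), and
\begin{equation}\label{lax}
\sum\ul_i>\sum u_i>\sum\ur_i,\qquad u_1<s_1<\ul_1,\qquad \ur_2<s_2<\min(u_2,\ur_3).
\end{equation}
It is an admissible Lax shock of the first family followed by one of the second. In the wedge between them, the first branch carries signals from the second shock to the first, and the other branches carry them back. We set
$$
N(v)=\prod_{i\geq3}(v-\ur_i),\qquad c_i=\frac{N(u_i)}{P_u'(u_i)},\qquad r_i=\frac{u_i-s_2}{u_i-s_1},
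$$
so that $c_1\neq0$ and $0<r_2<\cdots<r_K<1<r_1$. Perturbations of size $t^\lambda$ will be governed by the divided difference
\begin{equation}\label{Delta}
\Delta(\lambda)=\sum_{i=1}^Kc_i\,r_i^{\lambda+2}.
\end{equation}

\subsection{Where the instability comes from}

\begin{lemma}\label{zero}
Suppose that
\begin{equation}\label{gain}
|c_2|\,r_2^3>|c_1|\,r_1^3 .
\end{equation}
Then $\Delta$ has a zero $\lambda$ with $\Re\lambda>1$ such that no zero has real part $\geq2\,\Re\lambda$.
\end{lemma}
\begin{proof}
Let $F(z)=\Delta(1+z)$. The term $i=1$ dominates as $\Re z\to+\infty$, and the term $i=2$ as $\Re z\to-\infty$. Hence the zeros $z_n\neq0$ of $F$ lie in a strip $|\Re z|\leq M$, and for real $x\to+\infty$,
$$
\log\Bigl|\frac{F(x)}{F(-x)}\Bigr|=x\log(r_1r_2)+\log\frac{|c_1|r_1^3}{|c_2|r_2^3}+o(1).
$$
Since $F$ is of exponential type, $\sum|z_n|^{-2}<\infty$, and therefore $\sum|\Re z_n^{-1}|<\infty$. By Hadamard's factorization the left side equals $Bx+\sum\log|(z_n-x)/(z_n+x)|$ for some real $B$.

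Assume that all $\Re z_n\leq0$. Each term of the sum then lies between $0$ and $2Mx/|z_n+x|^2$, so the sum is nonnegative and $o(x)$. It follows that $B=\log(r_1r_2)$ and $|c_1|r_1^3\geq|c_2|r_2^3$, against (\ref{gain}). Thus the real parts of the zeros of $\Delta$ have a finite supremum larger than $1$. Any zero with real part close enough to it will do.
\end{proof}

The denominator of $c_2$ contains the gap $u_3-u_2$. We now make that gap small while keeping both shocks.

\begin{lemma}\label{example}
For every $K\geq3$ there is a fan satisfying (\ref{gain}) and $\Delta(0)\neq0$. Its branch values can be placed in any given open subinterval of $I$.
\end{lemma}
\begin{proof}
All the conditions are invariant under increasing affine changes of $v$, so we may work on $\Real$. Let first $K=3$. For small $a>0$ and $b=(1+a^3)^{1/3}$ take
$$
u=(-a,1,b),\qquad \ur=(-b,-1,a),\qquad s_2=0,\qquad s_1=-a/2 .
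$$
Condition (\ref{RH}) says that $\sum\sigma_i(u_i-s)^n$ does not jump for $n=2,3,4$. At the second shock this holds by symmetry for $n=2,4$, and both sides vanish for $n=3$. At the first shock we seek $\ul=(ay,\,w,\,w+a^3z)$ and divide the three equations by $a^2,a^3,a^3$. They are then analytic at $a=0$, where they read
$$
(y+\tfrac12)^2=\tfrac14,\qquad (y+\tfrac12)^3+3zw^2=\tfrac78,\qquad zw^3=\tfrac13 .
$$
The solution $(y,w,z)=(0,\frac43,\frac9{64})$ is nondegenerate, so it persists for small $a$. The three sums in (\ref{lax}) tend to $\frac83,2,-2$, and the other inequalities are clear. As $a\to0$,
$$
r_1=2,\qquad r_2\to1,\qquad |c_1|=\frac{2a}{(1+a)(b+a)}\to0,\qquad |c_2|=\frac{1-a}{(1+a)(b-1)}\to\infty,
$$
which gives (\ref{gain}).

For any $K$, let $\Pi=(v-s_2)^2N$. The residues of $\Pi/((v-s_1)^2P_u)$ add up to zero, so $\Delta(0)=-(\Pi/P_u)'(s_1)$. In our example the logarithmic derivative of $\Pi/P_u$ at $s_1$ is $-20/(3a)+O(1)$, which is not zero.

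For $K>3$ we keep $a,s_1,s_2$ and append to $u$ the values $u_k=k/\kappa$, $4\leq k\leq K$, with $\kappa>0$ small. In either outer state we seek the new values in the form $u_k+\kappa^4y_k$, and we write (\ref{RH}) in the basis
$$
v^n\prod_{i\geq4}(1-\kappa v/i)\quad(n=0,1,2),\qquad\quad v^3\prod_{i\geq4,\,i\neq k}(1-\kappa v/i)\quad(4\leq k\leq K).
$$
The equations are polynomial in $\kappa$. At $\kappa=0$ the first three are those of the case $K=3$, nondegenerate by Lemma \ref{jump}. The one of index $k$ is affine in $y_k$ with nonzero slope, and contains no other $y_i$. The implicit function theorem gives a solution for small $\kappa$. The differences of the sums in (\ref{lax}), the ratio $c_2/c_1$ and the above logarithmic derivative all tend to their values for $K=3$.
\end{proof}

\subsection{Conclusion}

It remains to turn the zero of $\Delta$ into exact solutions.

\begin{theorem}\label{nonuniq}
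Let $K\geq3$. There is a nonempty open set of pairs of separated states for which the Riemann problem has a continuum of entropy solutions, no two of which agree on any time interval $]0,T[$. For $0<t\leq1$ these solutions take separated values, have bounded variation in $x$, and are locally Lipschitz outside two Lax shocks. The branch values of the data can be placed in any given open subinterval of $I$.
\end{theorem}
\begin{proof}
Take any fan satisfying (\ref{gain}). Let $\lambda$ be given by Lemma \ref{zero}, and $\beta=\Re\lambda>1$.

{\em Equations on the shocks.} We look for shocks $x_k(t)=t\langle S_k\rangle(t)$ with speeds $S_k(t)$, $k=1,2$, where $\langle g\rangle(t)=t^{-1}\int_0^tg$. The state in the wedge is $H=R(\ul,S_1)$ along the first shock, and an unknown $Y(t)$ along the second. The $i$-characteristic that leaves the wedge at time $t$ has entered it at an unknown time $d_i(t)\,t$. Writing $(g\circ d)(t)=g(d(t)t)$, we require, for $i=2,\ldots,K$,
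\begin{align}
R_1(Y,S_2)&=\ur_1, & R_2(Y,S_2)&=\ur_2,\label{eqa}\\
H_1&=Y_1\circ d_1, & Y_i&=H_i\circ d_i,\label{eqb}\\
\langle S_1\rangle-d_1\,(\langle S_2\rangle\circ d_1)&=(1-d_1)H_1, & \langle S_2\rangle-d_i\,(\langle S_1\rangle\circ d_i)&=(1-d_i)Y_i.\label{eqc}
\end{align}
These are $2K+2$ equations for $U=(S_1,S_2,Y,d)$. The fan is the constant solution $\bar U$, with $d_1=1/r_1$ and $d_i=r_i$.

Let $\A$ be the Banach algebra of series $\sum g_{mn}z_1^mz_2^n$ with $\sum|g_{mn}|<\infty$. We read its elements as functions of $t$ through $z_1=t^\lambda$, $z_2=t^{\bar\lambda}$. The operator $\langle\cdot\rangle$ divides $g_{mn}$ by $1+\mu$, where $\mu=m\lambda+n\bar\lambda$, and $g\circ d=g(d^\lambda z_1,d^{\bar\lambda}z_2)$. When $d\in\A$ is near a constant in $]0,1[$, both arguments have norm less than one, so $(g,d)\mapsto g\circ d$ is holomorphic. Hence (\ref{eqa})--(\ref{eqc}) is an equation ${\mathcal F}(U)=0$, with ${\mathcal F}$ holomorphic near $\bar U$ in $\A^{2K+2}$.

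{\em Linearization.} Since $\bar U$ is constant, ${\mathcal F}'(\bar U)$ acts on the coefficient of $z_1^mz_2^n$ by a matrix $M(\mu)$, bounded for $\Re\mu\geq0$. The variation $\dot d$ occurs only in (\ref{eqc}), through a constant invertible diagonal matrix. Apply (\ref{linRH}) at the second shock with $p=(v-s_2)N$ and $p=N$. This shows that a constant invertible row operation turns the linearization of (\ref{eqa}) into
\begin{equation}\label{row}
\sum_i\sigma_i(u_i-s_2)^2N(u_i)\,\dot Y_i=0,
\end{equation}
together with an equation that determines $\dot S_2$ from $\dot Y$. At the first shock, (\ref{linRH}) with $p=P_u/(v-u_i)$ gives
$$
\dot H_i=-\frac{\sigma_i\,\alpha\,P_u(s_1)}{(u_i-s_1)^2P_u'(u_i)}\,\dot S_1 .
$$
Finally (\ref{eqb}) becomes $\dot H_1=r_1^{-\mu}\dot Y_1$ and $\dot Y_i=r_i^\mu\dot H_i$. Substituting in (\ref{row}) we obtain
$$
\det M(\mu)=C\,r_1^{-\mu}\Delta(\mu),\qquad C\neq0 .
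$$
So $M(\lambda)$ has a null vector $E$, and we can normalize its $S_1$-component to be $1$. For $m+n\geq2$ the determinant is not zero, by Lemma \ref{zero}, and it tends to $Cc_1r_1^2\neq0$ as $m+n\to\infty$. Thus ${\mathcal F}'(\bar U)$ is invertible on $\A_2^{2K+2}$, where $\A_2$ is the ideal of series without terms of degree $0$ or $1$.

{\em The nonlinear problem.} Set $U=\bar U+\kappa(Ez_1+\bar Ez_2)+U'$ with $U'\in\A_2^{2K+2}$. Then ${\mathcal F}(U)\in\A_2^{2K+2}$, and the implicit function theorem gives a unique small solution $U'=O(\kappa^2)$ for small real $\kappa$. By uniqueness it is invariant under $g_{mn}\mapsto\bar g_{nm}$, so $U(t)$ is real. For $t\leq\frac12$,
\begin{equation}\label{expand}
|U-\bar U|+t\Bigl|\frac{dU}{dt}\Bigr|\leq C|\kappa|t^\beta,\qquad S_1(t)=s_1+2\kappa\,\Re t^\lambda+O(t^{2\beta}).
\end{equation}

{\em Filling the plane.} To the left of $x_1$ the state is $\ul$. In the wedge, for $i\geq2$, we give the $i$-th branch the value $Y_i(\tau)$ on the segment
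$$
x=x_2(\tau)+(t-\tau)Y_i(\tau),\qquad d_i(\tau)\tau\leq t\leq\tau .
$$
By (\ref{eqc}) this segment joins the two shocks, and by (\ref{eqb}) its value agrees with $H_i$ on the first one. By (\ref{expand}), $\partial x/\partial\tau=s_2-u_i+O(\kappa)\neq0$. So the segments foliate the wedge up to a time $T_0>0$ independent of $\kappa$, and define a smooth solution of Burgers' equation. The first branch is treated alike, with the shocks exchanged.

To the right of $x_2$ the first two branches are $\ur_1,\ur_2$. For $i\geq3$, the $i$-th branch is $\ur_i$ when $x\geq\ur_it$, and it is $R_i(\tau)=R_i(Y(\tau),S_2(\tau))$ on the ray $x=x_2(\tau)+(t-\tau)R_i(\tau)$, $t\geq\tau$. Here $\partial x/\partial\tau=s_2-\ur_i+O(\kappa\tau^{\beta-1})$. As $\beta>1$, these rays do not cross for $t\leq T_0$, and the two definitions match in a $C^1$ way.

The traces on both shocks satisfy (\ref{RH}) and (\ref{lax}), so by Lemma \ref{jump} we have an entropy solution with data $(\ul,\ur)$. By (\ref{expand}), different values of $\kappa$ give different first shocks on every interval $]0,T[$. We dilate $(t,x)$ so that $T_0=1$, and continue past $t=1$ by any entropy solution; the pieces match by Lemma \ref{compact}(ii) below.

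{\em Openness.} We may add to $\ur$ a small vector $y=(0,0,y_3,\ldots,y_K)$ with $y_i>0$, by inserting the rarefaction $x/t$ in the $i$-th branch for $\ur_i\leq x/t\leq\ur_i+y_i$. Consider the map
$$
(\ul,s_1,s_2,y)\mapsto\bigl(\ul,\ R(R(\ul,s_1),s_2)+y\bigr)
$$
near the fan of Lemma \ref{example}. By the above linearization with $\mu=0$, its Jacobian is a nonzero multiple of $\Delta(0)$. It is therefore open, and conditions (\ref{lax}), (\ref{gain}) are open too.
\end{proof}

For $K=2$ one has $c_1=-c_2$, and all zeros of (\ref{Delta}) lie on $\Re\lambda=-2$. This mechanism needs three branches.

\section{Analysis of weak shocks and caustics}

From now on $K\geq1$, and $\bar u$ is a fixed separated state. Near $\bar u$ the system (\ref{sys}) is strictly hyperbolic and genuinely nonlinear, with the $u_i$ as eigenvalues and as Riemann invariants. For an interval $J=]a,b[$ we write $J_t=]a+Lt,b-Lt[$, and $e_j$ is the $j$-th basis vector. We need the local theory of Lax and the $L^1$ semigroup, see \cite{Br,BB,Da}.

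\begin{proposition}\label{local}
(i) The admissible jumps between states near $\bar u$ with speed near $\bar u_j$ are the $j$-shocks of strength $\tau>0$,
\begin{equation}\label{hug}
u^-=u^++\tau e_j+\tau^3\gamma,\qquad s=\tfrac12(u_j^-+u_j^+)+O(\tau^2),
\end{equation}
where $\gamma,s$ are smooth in $(u^+,\tau)$ and $\gamma_j=0$. Let $W_j(\varepsilon)u$ be $u+\varepsilon e_j$ if $\varepsilon\geq0$, and the right state of the $j$-shock of strength $-\varepsilon$ issued from $u$ otherwise. Then $W_j$ is $C^2$. Nearby states $u,u'$ are joined by a unique Lax solution $u'=W_K(\varepsilon_K)\cdots W_1(\varepsilon_1)u$, and $\sum|\varepsilon_j|\leq C|u'-u|$.

(ii) If $\|w-\bar u\|_\infty+TV(w)$ is small, there is a semigroup solution $\Sg_tw$, Lipschitz in $t$ with values in $L^1_{loc}$. For step functions and small $t$ it is made of Lax solutions, and $\|\Sg_tw-\Sg_tw'\|_{L^1(J_t)}\leq C\|w-w'\|_{L^1(J)}$.
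\end{proposition}

\subsection{Reformulation with interpolation remainders}

For $f\in\X$ and $g$ near $\bar u$, the relative entropy attached to $\theta$ is
$$
\eta_\theta(f|g)=\int(f-\chi_g)(\theta-I_g\theta)\,dv=\int|f-\chi_g|\,|P_g|\,\theta[g,v]\,dv .
$$
Its flux $q_\theta(f|g)$ has an extra factor $v$. If $\theta$ is $K$-convex, then $0\leq q_\theta\leq L\eta_\theta$, and $\partial_t\eta_\theta+\partial_xq_\theta\leq0$ for entropy solutions. The roots of $P_g$ are simple, and an element of $\X$ close to $\chi_{\bar u}$ is a $\chi_u$ with $u$ close to $\bar u$. Hence, for $\theta$ close to $v^K$ in $C^K$,
\begin{equation}\label{equiv}
c\,\|f-\chi_g\|^2\leq\eta_\theta(f|g)\leq C\,\|f-\chi_g\|^2,\qquad f\in\X .
\end{equation}
Given states $g^\pm$ and $K$-convex functions $\theta^\pm$, let $\eta^\pm=\eta_{\theta^\pm}(\cdot|g^\pm)$, $q^\pm=q_{\theta^\pm}(\cdot|g^\pm)$ and
$$
D(f^-,f^+,s)=(q^+-s\eta^+)(f^+)-(q^--s\eta^-)(f^-).
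$$
Since $\partial_{g_j}I_g\theta=\theta[g,g_j]\,P_g/(v-g_j)$ and $(f-\chi_g)P_g\geq0$, we have $\partial_{g_j}(q_\theta-s\eta_\theta)\leq C|s-g_j|$. This takes care of rarefactions:
\begin{equation}\label{rar}
D(f,f,g_j^+)\leq C\varepsilon^2\qquad\mbox{if }g^+=g^-+\varepsilon e_j,\quad\varepsilon\geq0,\quad\theta^+=\theta^-.
\end{equation}
At a shock we change $\theta$. In this way the faster and the slower families can both lose weight as they cross.

\begin{lemma}\label{key}
There are $\rho,c,\delta_0>0$ and smooth functions $\vartheta_1,\ldots,\vartheta_K$ such that the intervals $\Sigma_j=[\bar u_j-\rho,\bar u_j+\rho]\subset\,]0,L[$ are disjoint and the following holds. Let $(g^-,g^+,\bar s)$ be a $j$-shock of strength $\varepsilon$ with $|g^\pm-\bar u|\leq\delta_0$. Let $\|\theta^--v^K\|_{C^{K+1}}\leq\delta_0$ and $\theta^+=\theta^-+\varepsilon\vartheta_j$. Then the inequality
$$
D(f^-,f^+,s)\leq-\ell(s),\qquad \ell(s):=c\,\varepsilon\,(s-\bar s)^2,
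$$
holds (a) for any $f^-=f^+\in\X$ and a suitable $s\in\Sigma_j$, and (b) for any admissible jump in $\X$ with speed $s\in\Sigma_j$.
\end{lemma}
\begin{proof}
We choose $\rho$ small, then $\Lambda$ large, then $\delta_0\leq\rho^2$ small. Constants $C$ depend on none of these, and $C_\Lambda$ depends on $\rho,\Lambda$. Let $\omega$ be smooth, zero on $\Sigma_j$, of the strict sign of $v-\bar u_j$ elsewhere, and equal to $\pm1$ for $|v-\bar u_j|\geq2\rho$. Put $\vartheta_j=-\Lambda\omega P_{\bar u}$, so that $\vartheta_j[\bar u,v]=-\Lambda\omega(v)$. Then $D=D_0+\varepsilon D_1$, where $D_0$ is computed with $\theta^-$ on both sides, and for $s\in\Sigma_j$,
\begin{equation}\label{D1}
D_1\leq-\Lambda\int{\rm dist}(v,\Sigma_j)\,|\omega|\,|f^+-\chi_{g^+}|\,|P_{g^+}|\,dv+C_\Lambda\delta_0\|f^+-\chi_{g^+}\|^2 .
\end{equation}

{\em Far states.} Suppose that $f^+$ is not a $\chi_u$ with $|u-\bar u|_\infty<3\rho/2$. Such $f^+$ form a compact set, and none of them agrees with $\chi_{\bar u}$ outside $\Sigma_j$. So the integral in (\ref{D1}) has a positive lower bound depending only on $\rho$. By admissibility, replacing $f^-$ by $f^+$ can only increase $D_0$, whence $D_0\leq C\varepsilon$. For large $\Lambda$ we get $D\leq-\varepsilon$, whatever $s\in\Sigma_j$.

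{\em Near states.} Let $f^+=\chi_{u^+}$ with $|u^+-\bar u|_\infty<3\rho/2$. In case (b), condition (\ref{RH}) with $p=P_{u^+}/(v-u_j^+)$ gives
$$
\int|f^--f^+|\,|P_{u^+}|\,dv=(s-u_j^+)\int(f^--f^+)\,p\,dv .
$$
By (\ref{equiv}), $\|f^--f^+\|\leq C\rho$. Thus $f^-=\chi_{u^-}$ and (\ref{hug}) holds. In case (a) we set $\tau=0$ and take for $s$ the point of $\Sigma_j$ nearest to $u_j^+$. In both cases let
$$
a=u^--g^-,\qquad b=u^+-g^+,\qquad n=|a_j|+|b|,\qquad Z=\varepsilon n^2+(\tau-\varepsilon)_+^3 .
$$
We have $\tau-\varepsilon=a_j-b_j$ and $n\leq C\rho$. Treating $\tau\leq2\varepsilon$ and $\tau>2\varepsilon$ separately, we find
\begin{equation}\label{Z}
|\tau-\varepsilon|^3\leq Z,\qquad (\tau+\varepsilon)^2\,|\tau-\varepsilon|\,n\leq C\rho Z .
\end{equation}
Now $D_0=\sum_i[F_i(g^+,b_i)-F_i(g^-,a_i)]$, where
$$
F_i(g,z)=\int_0^z(g_i+y-s)\,y\,G_i\,dy,\qquad G_i=\theta^-[g,g_i+y]\prod_{k\neq i}|g_i+y-g_k| .
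$$
The functions $G_i$ are bounded in $C^1$, and $G_j=G+O(\rho)$ with $G=|P_{\bar u}'(\bar u_j)|$.

For $i\neq j$, (\ref{hug}) gives $|a_i-b_i|\leq C(\tau+\varepsilon)^2|\tau-\varepsilon|+C\varepsilon^3|b|$. By (\ref{Z}), the $i$-th term is at most $C\varepsilon b_i^2+C\rho Z$.

For $i=j$, write $s=\frac12(u_j^-+u_j^+)+e$, so that $g_j^-+y-s=y-\frac12(a_j+b_j)+\frac\varepsilon2-e$. Up to errors $O(\rho Z)$,
\begin{align*}
F_j(g^+,b_j)-F_j(g^-,b_j)&=-\tfrac12G\varepsilon b_j^2,\\
F_j(g^-,b_j)-F_j(g^-,a_j)&=\tfrac1{12}G(\varepsilon-\tau)^3+\tfrac14G\varepsilon(b_j^2-a_j^2)-e\int_{a_j}^{b_j}y\,G_j\,dy .
\end{align*}
If $|e|\leq C\tau^2$, the last term is $O(\rho Z)$ by (\ref{Z}), and we use $(\varepsilon-\tau)_+^3\leq2\varepsilon(a_j^2+b_j^2)$, as in Leger's scalar estimate \cite{Lg}. Otherwise we are in case (a), with $|u_j^+-\bar u_j|>\rho$ and $|e|\leq\frac13|u_j^+-\bar u_j|$. Then $\varepsilon^3=O(\rho Z)$, and the last term is at most $\frac16G\varepsilon(a_j^2+b_j^2)+C\rho Z$. Either way, the $j$-th term is at most
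$$
-\tfrac1{12}G\bigl[\varepsilon(a_j^2+b_j^2)+(\tau-\varepsilon)_+^3\bigr]+C\rho Z .
$$
For small $\rho$ we obtain $D_0\leq-c'Z+C\varepsilon\sum_{i\neq j}b_i^2$ with $c'>0$, while (\ref{D1}) gives $D_1\leq-c'\Lambda\sum_{i\neq j}b_i^2+C_\Lambda\delta_0n^2$. Hence $D\leq-\frac12c'\varepsilon n^2$. It remains to note that $|s-\bar s|\leq Cn$.
\end{proof}

\subsection{What an arbitrary solution looks like}

Lemma \ref{key} only speaks of constants and single jumps. We show that this suffices. Here a {\em solution} on an open set is a function satisfying the first two conditions of the definition. For smooth $\theta$ let $\mu_\theta=-\int\theta\,\T f\,dv$, and let $\nu=\mu_{v^K}\geq0$. Then $|\mu_\theta|\leq C_\theta\nu$, and $\nu(B_r)\leq Cr$ for discs of radius $r$, since $\nu$ is the divergence of a bounded field. We recall from \cite[Theorem 2.56]{AFP} that for a Borel set $E$,
\begin{equation}\label{dens}
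\nu(E)=0\quad\Longrightarrow\quad\nu(B_r(z))=o(r)\ \mbox{ for $\Haus$-almost all }z\in E .
\end{equation}
A {\em blow-up} of $f$ at $z=(t,x)$ is a limit in $L^1_{loc}$ of $f(z+r\,\cdot)$ along a sequence $r\to0$.

\begin{lemma}\label{compact}
(i) Let $f_n$ take values in $\X$. Suppose that for each $K$-convex $\theta$ the field $\int(1,v)\theta f_n\,dv$ has nonpositive divergence, after a bounded correction that tends to $0$ in $L^1_{loc}$. Then a subsequence converges in $L^1_{loc}$ to a solution.

(ii) Solutions are continuous in $t$ with values in $L^1_{loc}$, and initial data are attained in this sense. If solutions converge in $L^1_{loc}$, they converge at each interior time.
\end{lemma}
\begin{proof}
(i) The divergences are locally bounded measures, so Murat's lemma and the div--curl lemma apply \cite{Da}. Let $f$ and $\Gamma$ be weak limits of $f_n(v)$ and $f_n(v)f_n(v')$. We obtain $(v-v')(\Gamma-f(v)f(v'))=0$. Thus $\Gamma=f(v)f(v')$ and the moments converge strongly. By Proposition \ref{markov}, the first $K$ moments define a homeomorphism from the compact set $\X$ onto its image.

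(ii) We argue as in \cite{Va}. For $K$-convex $\theta$ and a test function $\zeta(x)\geq0$, the integral $\iint\zeta\theta f\,dv\,dx$ is the sum of a Lipschitz and a nonincreasing function of $t$. So weak limits $f(t_0\pm)$ exist, and they have the same first $K$ moments. Apply (\ref{dens}) to the restriction of $\nu$ to $\{t>t_0\}$ and to the line $E=\{t=t_0\}$. For almost every $x_0$, a blow-up at $(t_0,x_0)$ solves $\T f=0$ in the upper half plane, with constant weak initial value $f(t_0+,x_0,\cdot)$. It is then equal to that constant, which therefore belongs to $\X$.

The same holds for $t_0-$. Proposition \ref{markov} gives $f(t_0+)=f(t_0-)$ and $f(0+)=f_0$, and weak convergence of indicator functions to an indicator function is strong. The last assertion follows because monotone functions that converge almost everywhere to a continuous function converge everywhere.
\end{proof}

We introduce four classes. $\Cl_3$ contains all entropy solutions. $\Cl_2$ contains the solutions on $\Real^2$ with $\T f=B(v)\,\nu$ for some $B\in BV(I)$. $\Cl_1$ contains the solutions on $\Real^2$ whose moments are in $BV_{loc}$. Finally, $\Cl_0$ contains the constants and the single admissible jumps along a line $x=st$.

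\begin{lemma}\label{blow}
If $f\in\Cl_k$ and $k\geq1$, then at $\Haus$-almost every point all blow-ups of $f$ belong to $\Cl_{k-1}$.
\end{lemma}
\begin{proof}
For $k=1$ this is the structure theorem for $BV$ functions \cite[Theorem 3.78]{AFP}. Conservation of the moments excludes a jump along $t=0$.

Let $k=3$. By (\ref{dens}), $\Haus$-almost every $z$ either satisfies $\nu(B_r(z))=o(r)$, or is a Lebesgue point of $d\mu_\theta/d\nu$ for all polynomials $\theta$. For a blow-up at such a point, each $\mu_\theta$ is a constant multiple of $\nu$. If $\nu=0$ we take $B=0$. If not, choose a test function $\varphi(t,x)$ with $\int\varphi\,d\nu=1$. Then $\T f=B\nu$ with $B(v)=-\iint f\,\T\varphi\,dt\,dx$. This function is in $BV$, because elements of $\X$ have variation at most $K$.

Let $k=2$ and $\nu\neq0$. Then $B\neq0$, so $B$ keeps one sign and stays away from $0$ on some open interval $V$. For almost all $v\in V$ and $y$, the function $f(\cdot,v)$ is monotone along the line $x-vt=y$, with values $0$ and $1$. It jumps at most once, and $|B(v)|\nu$ is the image of $dy$ under the map sending $y$ to the jump point.

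Take test functions $\varphi_1,\varphi_2\geq0$ supported in disjoint closed time intervals. By the above, the projections of $\varphi_i\nu$ along the direction $(1,v)$ have bounded densities $p_i(y,v)$ with $p_1p_2=0$. For $\xi\in C_c(V)$, mollifying $p_2$ in $y$ and passing to the limit gives
$$
0=\iint\xi(v)\,p_1p_2\,dy\,dv=\iint\xi\Bigl(\frac{x-x'}{t-t'}\Bigr)\frac{\varphi_1(z)\,\varphi_2(z')}{|t-t'|}\,d\nu(z)\,d\nu(z').
$$
So no chord of the support of $\nu$ has its slope in $V$, and this support lies in a Lipschitz graph. On it $\nu$ has a bounded density.

Consequently, whether $\nu=0$ or not, at $\Haus$-almost every point the rescalings of $\nu$ tend to a multiple, possibly zero, of length on a line. A blow-up there has the form
$$
A(v)\,1_\Omega(t,x)+F(x-vt,v),
$$
where $\Omega$ is a half plane. The function $A$ is a limit of differences of averages of the blow-up over thin rectangles on both sides of $\partial\Omega$. Its variation is thus at most $2K$, and that of $v\mapsto F(x-vt,v)$ is at most $3K$. In other words, $(\partial_v-t\partial_y)F(y,v)$ is a measure, finite on bounded sets, for almost every $t$. Two values of $t$ show that $\partial_yF$ is such a measure as well. Hence the moments are in $BV_{loc}$.
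\end{proof}

Let $h$ be a Lipschitz curve. We denote by $(\eta^h,q^h)$ the field equal to $(\eta^-,q^-)(f)$ for $x<h(t)$ and to $(\eta^+,q^+)(f)$ for $x>h(t)$. Let $M_h=\partial_t\eta^h+\partial_xq^h$, and let $\delta_h$ be the measure $dt$ on the curve. Replacing the step in $x-h(t)$ by a smooth monotone transition, we find in the limit
\begin{equation}\label{Mh}
M_h\leq\sup_{f'\in\X}D(f',f',\dot h)\;\delta_h .
\end{equation}
So $M_h$ is a measure, nonpositive off the curve. By Lemma \ref{compact}(ii), for a test function $\zeta(x)$,
\begin{equation}\label{slice}
\int_{t_1<t<t_2}\zeta\,dM_h=\Bigl[\int\zeta\eta^h\,dx\Bigr]_{t_1}^{t_2}-\int_{t_1}^{t_2}\!\!\int\zeta'q^h\,dx\,dt .
\end{equation}

\begin{lemma}\label{curve}
In the setting of Lemma \ref{key}, let $f$ be an entropy solution. From every point $(t_0,x_0)$ with $t_0\geq0$ starts a Lipschitz curve $h$ such that $\dot h\in\Sigma_j$ and $M_h\leq-\ell(\dot h)\,\delta_h$ for $t>t_0$.
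\end{lemma}
\begin{proof}
For $f\in\Cl_0$ such a curve starts from the origin. Indeed, we follow the jump if its speed is in $\Sigma_j$, and use Lemma \ref{key}(b). Otherwise $f$ is constant in the sector $x/t\in\Sigma_j$, and we use (a). We now assume that curves from the origin exist in $\Cl_{k-1}$, and prove the statement for $f\in\Cl_k$.

Let $0\leq\zeta_0\leq1$ be smooth, equal to $1$ on $[-L,L]$ and supported in $[-2L,2L]$. Fix $\tau>0$ and set $\zeta=\zeta_0((\cdot-x_0)/\tau)$. Consider curves from $(t_0,x_0)$ to $(t,x)$ with $\dot h\in\Sigma_j$ and $t\leq t_0+\tau$. By (\ref{slice}), the integral of $\zeta\,dM_h$ between $t_0$ and $t$ is a continuous function $\Phi(t,x)$ of the end point alone. Put
$$
\phi(t)=\min_{s\in\Sigma_j}\bigl\{\Phi(t,x_0+s(t-t_0))+(t-t_0)\ell(s)\bigr\}.
$$
If the minimum at time $t$ is attained at the position $x$, the convexity of $\ell$ gives
\begin{equation}\label{dini}
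\phi(t+r)-\phi(t)\leq\Phi(t+r,x+rs)-\Phi(t,x)+r\ell(s),\qquad s\in\Sigma_j .
\end{equation}
By (\ref{Mh}) the right side is at most $Cr$, so $\phi(t)-Ct$ is nonincreasing.

An $\Haus$-null set projects to a null set of times. By Lemma \ref{blow}, for almost every $t$ there is thus a blow-up at $(t,x)$ in $\Cl_{k-1}$. Let $\tilde h$ be its curve from the origin. We rescale $\tilde h$ to start at $(t,x)$ and take $s=\tilde h(1)$. Replacing $\zeta$ by the smaller cutoff $\zeta_0((\cdot-x)/r)$ can only increase the integral of $M_h$ between $t$ and $t+r$. Along the blow-up sequence, (\ref{slice}) and Lemma \ref{compact}(ii) then bound the right side of (\ref{dini}) by
$$
-r\int_0^1\ell(\tilde h')\,dt'+r\,\ell(\tilde h(1))+o(r)\leq o(r).
$$
Hence $\phi'\leq0$ almost everywhere, and $\phi(t_0+\tau)\leq0$.

Repeating this on successive intervals of length $\tau$ produces a polygon $h_\tau$. The measure $N_\tau=M_{h_\tau}+\ell(\dot h_\tau)\delta_{h_\tau}$ is nonpositive off the polygon. In each time strip it has a nonpositive integral against a cutoff of width $O(\tau)$ that equals $1$ on the polygon. Its mass is locally bounded uniformly in $\tau$, by (\ref{Mh}) and because $M_{h_\tau}$ is the divergence of a bounded field. Therefore $\int\varphi\,dN_\tau\leq C_\varphi\tau$ for every test function $\varphi\geq0$. We let $\tau\to0$, using Ascoli's theorem and the convexity of $\ell$.
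\end{proof}

\subsection{Conclusion}

We can now compare any entropy solution with the semigroup.

\begin{theorem}\label{stab}
Let $K\geq1$ and let $\bar u$ be separated. There are $\delta=\delta(\bar u)>0$ and $C$ with the following property. If $\|w_0-\bar u\|_\infty+TV(w_0)\leq\delta$, then every entropy solution $f$ satisfies, for all bounded intervals $J$ and all $t\geq0$,
$$
\int_{J_t}\|f(t,x)-\chi_{\Sg_tw_0(x)}\|\,dx\leq C\,|J|^{1/2}\Bigl(\int_J\|f_0(x)-\chi_{w_0(x)}\|^2dx\Bigr)^{1/2}.
$$
\end{theorem}
\begin{proof}
By Proposition \ref{local}(ii) we may assume that $w_0$ is a step function. Fix a large integer $N$. We build a step function $w(t)$ by a variant of front tracking \cite{Br}.

{\em Fronts.} The function $w(t)$ is described by an ordered list of fronts. Each has a position $x_\alpha$, a family $j_\alpha$, a size $\varepsilon_\alpha\neq0$ and a generation $n_\alpha$. The leftmost state is fixed, and the others are obtained by applying the maps $W_{j_\alpha}(\varepsilon_\alpha)$ in turn. Initially we resolve each jump by its Lax solution, cut rarefactions into pieces of size at most $1/N$, and set $n_\alpha=1$.

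Two neighbours {\em approach} if the left one has the larger family, or if they have the same family and one of them is a shock. Approaching neighbours at the same position interact, one pair at a time. If their families differ, they are exchanged. Otherwise one of lowest generation absorbs the other, and the sizes add. Since the $W_j$ are $C^2$, this changes the state on their right by $O(|\varepsilon\varepsilon'|)$. If $n+n'\leq N$, we restore that state by inserting at the same position a Lax solution, cut as before, of generation $n+n'$. If $n+n'>N$ we insert nothing, and all states to the right move by $O(|\varepsilon\varepsilon'|)$.

Two given fronts interact at most once, and new fronts come from pairs of lower generation. By induction on the generation, there are finitely many fronts and interactions. Rarefactions never exceed $1/N$.

Let $b_\alpha=2^{n_\alpha}|\varepsilon_\alpha|$ and $V=\sum b_\alpha$. Let $Q$ be the sum of $b_\alpha b_\beta$ over the pairs with $\alpha$ before $\beta$ and $j_\alpha\geq j_\beta$. Put $k=|\varepsilon|+|\varepsilon'|-|\varepsilon+\varepsilon'|$ at an absorption, and $k=0$ at an exchange. An interaction increases $V$ by at most $Cbb'-k$, and $Q$ by at most $(CV-1)bb'$. For a suitable $C_1$ and small $\delta$, the functional $\Upsilon=V+C_1Q$ therefore drops by at least $bb'+k$, and stays below $C\delta$. In particular, the corrections that were not inserted add up to $O(2^{-N})$.

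{\em Motion.} We use the variable entropy
$$
\theta_{t,x}=(1+C_2\Upsilon(t))\,v^K+\sum_{{\rm shocks},\ x_\alpha(t)<x}|\varepsilon_\alpha|\,\vartheta_{j_\alpha}.
$$
An interaction changes the sum by $O(bb'+k)$ in $C^K$. So for large $C_2$ it does not increase $\theta_{t,x}^{(K)}$. For small $\delta$, Lemma \ref{key} applies at every shock. Shocks follow the curves of Lemma \ref{curve}, restarted at each interaction time. A $j$-rarefaction moves with the $j$-th branch value of its right state. Neighbours that do not approach then move apart, so the construction is consistent.

{\em Estimates.} Let ${\mathcal E}(t)=\int_{J_t}\eta_{\theta_{t,x}}(f|w)\,dx$. Nothing enters through the ends of $J_t$, because $0\leq q\leq L\eta$. Use Lemma \ref{curve} at shocks, and (\ref{rar}), (\ref{Mh}) at rarefactions. As $N\to\infty$,
$$
{\mathcal E}(t)+c\int_0^t\sum|\varepsilon_\alpha|(\dot x_\alpha-\bar s_\alpha)^2\,dt'\leq{\mathcal E}(0)+o(1),
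$$
where the sum is over the shocks in $J_{t'}$, and $\bar s_\alpha$ is the Rankine--Hugoniot speed. On the other hand, we differentiate $t'\mapsto\|\Sg_{t-t'}w(t')-\Sg_tw_0\|_{L^1(J_t)}$ between interaction times and use Proposition \ref{local}(ii). This gives the usual error formula
$$
\|w(t)-\Sg_tw_0\|_{L^1(J_t)}\leq C\int_0^t\sum|\varepsilon_\alpha|\,|\dot x_\alpha-\bar s_\alpha|\,dt'+o(1)\leq C\bigl(t\,{\mathcal E}(0)\bigr)^{1/2}+o(1).
$$
By (\ref{equiv}), $\int_{J_t}\|f-\chi_w\|\,dx\leq C(|J|\,{\mathcal E}(t))^{1/2}$. We add these two bounds, recall that $t\leq|J|/2L$ unless $J_t$ is empty, and let $N\to\infty$.
\end{proof}

By Theorem \ref{nonuniq}, $\delta(\bar u)$ cannot be chosen independent of $\bar u$ when $K\geq3$.

To include caustics, call $g_0:\Real\to\X$ {\em tame} if near each point $x_0$ it has one of the following forms.
\begin{enumerate}
\item[(T1)] $g_0=1_{\{P_0<0\}}$, where $P_0(x,v)$ is a monic real polynomial of degree $K$ in $v$ with $C^\infty$ coefficients. Its roots may be multiple or complex.
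\item[(T2)] $g_0=\chi_{w_0}$, where $w_0\in BV$, the state $\bar u=w_0(x_0-)$ is separated, and $|w_0(x_0+)-\bar u|<\delta(\bar u)/2$.
\end{enumerate}
The upwind scheme starts from the cell averages of the initial moments and reads
\begin{equation}\label{upwind}
m_{k,i}^{n+1}=m_{k,i}^n-\kappa\,\frac{k}{k+1}\,(m_{k+1,i}^n-m_{k+1,i-1}^n),\qquad k=1,\ldots,K,
\end{equation}
with a fixed ratio $\kappa=\Delta t/\Delta x\leq1/L$. In each cell $m_{K+1}$ is obtained from the Markov problem.

\begin{theorem}\label{uniq}
Let $K\geq1$, and let $g$ be an entropy solution such that $g(t)$ is tame for $0\leq t<T$. Then $g$ is the only entropy solution with its initial data on $[0,T[$, and (\ref{upwind}) converges to it in $L^1_{loc}$ there.

This applies to the multivalued solution $g=1_{\{F<0\}}$, $F=F_0(x-vt,v)$, provided that $F_0$ is smooth, $F_0>0$ at $v=L$, $(-1)^KF_0>0$ at $v=0$, and $F(t,x,\cdot)$ has at most $K$ zeros in $I$, counted with multiplicity, for $t<T$.
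\end{theorem}
\begin{proof}
Let an entropy solution $f$ agree with $g$ at time $t_0<T$ on an interval $J'$ contained in a small neighbourhood of $x_0$. We claim that they agree on $J'_{t-t_0}$ for $t$ slightly larger than $t_0$. In case (T2) this is Theorem \ref{stab}, applied to both solutions after extending $w_0$ by constants.

In case (T1), let $F=P_0(x-v(t-t_0),v)$. Apply Malgrange's preparation theorem \cite[Theorem 7.5.5]{Ho} at each zero of $P_0(x_0,\cdot)$ in $I$. Near $\{(t_0,x_0)\}\times I$ we get $F=U\tilde P$, where $U$ is smooth and nonzero, and $\tilde P$ is a monic polynomial in $v$ with smooth real coefficients. The function $U(t_0,x_0,\cdot)$ is itself a monic polynomial. So $P=U(t_0,x_0,v)\tilde P$ is monic of degree $K$, and $F/P$ is smooth and positive. From $\T F=0$ we deduce $|\T P|\leq C|P|$.

Let $g'=1_{\{F<0\}}$, so that $\T g'=0$ and $(f-g')P=|f-g'|\,|P|$. The conservation laws and the entropy inequality for $v^K$ give
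$$
\partial_t\int(f-g')P\,dv+\partial_x\int v(f-g')P\,dv\leq\int(f-g')\,\T P\,dv\leq C\int(f-g')P\,dv .
$$
Gronwall's lemma yields $f=g'$ on $J'_{t-t_0}$, and likewise $g=g'$. This proves the claim.

Now let $f$ and $g$ have the same data, and let $J$ be bounded. The set of times up to which they agree on $J_t$ is closed, by Lemma \ref{compact}(ii). It is open in $[0,T[$, by the claim and a finite covering. Uniqueness follows.

For the multivalued solution of the statement, the same preparation gives $F=U\tilde P$ locally. The sign conditions force $U>0$ and $K-\deg\tilde P=2m$ for an integer $m\geq0$. So (T1) holds with $(1+v^2)^m\tilde P$, and $g$ is an entropy solution because $\T g=0$.

It remains to show that the scheme is compact and that its limits are entropy solutions. Let $f_i^n\in\X$ have the moments $m_{k,i}^n$. Then $f_i^{n+1}=\chi_u$ is the element that Proposition \ref{markov} associates with
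$$
\tilde f=(1-\kappa v)f_i^n+\kappa vf_{i-1}^n\in[0,1].
$$
So the scheme is well defined, and it satisfies the discrete entropy inequalities $\int\theta f_i^{n+1}dv\leq\int\theta\tilde f\,dv$. For $\theta=v^K$ the loss is
$$
\int|\tilde f-\chi_u|\,|P_u|\,dv\geq c\,\|\tilde f-\chi_u\|^{K+1},
$$
since $|P_u|<r^K$ on a set of length at most $2Kr$. Over a bounded region of the $(t,x)$-plane these losses sum to $O(1/\Delta x)$. Moreover,
$$
|\tilde f-\chi_u|\geq\tilde f(1-\tilde f)=\kappa v(1-\kappa v)\,|f_i^n-f_{i-1}^n| .
$$
Hence $f_i^n-f_{i-1}^n$ and $f_i^{n+1}-f_i^n$, viewed as step functions, tend to $0$ in $L^1_{loc}$. After averaging the density over $\Delta t$ and the flux over $\Delta x$, the discrete inequalities take the form required in Lemma \ref{compact}(i). Every limit is thus a solution. By (\ref{upwind}) it has the prescribed initial moments, so it equals $g$.
\end{proof}

\end{document}
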